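# On the I/O Complexity of Schönhage–Strassen Integer Multiplication and the Cost of Carry Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the Input/Output (I/O) complexity of the radix-2 Schönhage–Strassen algorithm for multiplying $n$-digit integers modulo $s^n+1$. The algorithm is executed as a straight-line computation with a cache of $M$ words, one digit per word, and recomputation is allowed. The answer depends on how carries are propagated.

Consider the algorithm with balanced parameters and let $M\le\sqrt n$. If each sum and difference in the transforms is fully reduced by its own circuit, then $\Omega(n\log n\cdot\log\log_M n)$ I/O operations are necessary, whichever circuits are used. Thus the factor $\log M$ that a cache saves on the Fast Fourier Transform is lost entirely. For positional adders whose carry chain is cut into at most $\rho$ runs, with $2\le\rho\le M$, the bound is $\Omega(n\log_\rho n\cdot\log\log_M n)$, and additional runs do not help. Each bound is attained by an implementation that recomputes nothing.

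The results are proved for every cache size between a constant and $n$, and for non-uniform, non-stationary hybrid algorithms that switch from Schönhage–Strassen steps to another multiplication algorithm. For $P$ processors with local memories of size $M$ and total memory at least a constant times $n$, we determine the bandwidth cost up to constant factors and an additive $O(M)$. In that model, full reduction carries no penalty.

## 1 Introduction

The cost of multiplying long integers depends on the data moved between the levels of the memory hierarchy, as well as on the number of digit operations. Multiplication routines are typically hybrid. They use a standard algorithm for short operands, Toom-Cook algorithms for longer ones, and a transform-based method such as that of Schönhage and Strassen [16] for the longest. Bilardi and De Stefani [4] and De Stefani [7] analyzed the I/O complexity of the first two tiers. This paper analyzes the third, whose operands are the least likely to fit in a cache.

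The Schönhage–Strassen algorithm performs $\Theta(n\log n\log\log n)$ digit operations, almost all of them inside Fast Fourier Transforms (FFTs). An FFT can execute $\Theta(\log M)$ operations per word moved [14], and one might expect the same here. However, the entries of these transforms are residues of about $\sqrt n$ digits. A schedule may cut them into pieces, interleave the pieces, and recompute any of them. A lower bound must therefore be proved for individual digits.

At that level two structures compete. The butterflies, whose twiddle factors are cyclic shifts, favor processing distant digits of a residue together. The carries force the digits of a residue to be processed in order. The analysis of Toom-Cook algorithms in [7] is insensitive to the treatment of carries. We show that for Schönhage–Strassen this treatment changes the I/O complexity by a factor of up to $\Theta(\log M)$, and we determine the whole trade-off.

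**Previous and Related Work:** Hong and Kung [14] introduced I/O complexity and proved the bound $\Theta(n\log_M n)$ for the FFT graph. Aggarwal and Vitter [1] studied block transfers, and Blelloch et al. [5] studied unequal read and write costs.

For Toom-$\kappa$ with constant $\kappa$, the I/O complexity is $\Theta((n/M)^{\omega}M)$ with $\omega=\log_\kappa(2\kappa-1)$ [4]. De Stefani [7] proved the same bound with $\omega=2$ for standard algorithms, treated hybrids of the two classes, and gave parallel bounds. Matching parallel versions of the standard and Karatsuba algorithms appear in [8].

For Schönhage–Strassen, Gaudry, Kruppa and Zimmermann [12] improved locality by reordering operations on whole residues, using Bailey's decomposition [3] among other methods. Fürer [11] analyzed its cost on word machines. We know of no earlier characterization of its I/O complexity. Algorithms with fewer digit operations exist [13, 15] and are not considered here.

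Our proofs use the segments and dominator sets of [14]. They also use the passage from information flow to disjoint paths, which goes back to Grigoriev and Valiant (see [4, 17]). Spreading fractional weight along butterfly paths appears in [5]. Wavefront [9] and hourglass [10] arguments exploit, in linear algebra, the fact that long dependency chains can prevent tiling. Our upper bounds combine Bailey's decomposition with the classical idea of postponing carries through a redundant representation [2].

**Our results:** We consider a class $\mathfrak S(\rho)$ of non-uniform, non-stationary hybrid algorithms. Their upper recursion levels are Schönhage–Strassen steps, and their base cases are arbitrary. The parameter $\rho$ bounds the number of runs into which an adder cuts its carry chain (Definition 2). Every circuit that returns a fully reduced, or *canonical*, residue qualifies with $\rho=1$ (Lemma 2).

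Theorem 8 shows that a step of size $n'\ge M$ with $m$-digit residues contributes
$$\Omega\left(\frac{n'\log n'}{\log\min\{M,\;1+\rho+M/m\}}\right)$$
I/O operations. These contributions add up over the recursion tree even under recomputation, and so do the costs of the base cases. Theorem 11 gives matching algorithms.

For balanced parameters, base cases of constant size, and $M\le\sqrt n$, the resulting bounds are as follows.

| Adders | Optimal number of I/O operations |
|---|---|
| canonical, arbitrary circuits | $\Theta(n\log n\cdot\log\log_M n)$ |
| at most $\rho$ runs, $2\le\rho\le M$ | $\Theta(n\log_\rho n\cdot\log\log_M n)$ |
| any number of runs | $\Theta(n\log_M n\cdot\log\log_M n)$ |

For $M=n^{\varepsilon}$ with fixed $0<\varepsilon\le 1/2$, every canonical implementation needs $\Omega(n\log n)$ I/O operations, while postponing carries achieves $O(n)$. For $\log M\le(\log n)^{1-\varepsilon}$, canonical implementations need $\Omega(n\log n\log\log n)$ I/O operations, as many as with a cache of constant size.

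In the memory-dependent bounds of [7], the parallel bound is the sequential one divided by $P$. That relation fails here. Theorems 10 and 12 show that the optimal bandwidth cost is the *last* line of the table divided by $P$, up to an additive $O(M)$, and that a canonical implementation attains it.

These results concern a family of straight-line algorithms. They are not lower bounds for the multiplication function, and they do not cover programs whose control flow depends on the digits.

## 2 Preliminaries

Integers are written in base $s$, a power of two. Logarithms are to base 2 unless another base is shown. We study the product of two $n$-digit integers $A,B$ modulo $s^n+1$, which is the problem solved by the Schönhage–Strassen recursion. An ordinary product is obtained by calling this routine on zero-padded operands. All $n$ digits of each operand are inputs of the routine.

An algorithm is a *Computational Directed Acyclic Graph* (CDAG) in which each vertex holds one digit. A vertex is an input, a constant, or the result of an operation on at most three predecessors. Every vertex must be evaluated at least once, as is automatically the case when each has a path to an output.

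**Dominator sets:**

**Definition 1** ([14]). A set $D$ of vertices *dominates* a set $Z$ if every directed path from an input to a vertex of $Z$ contains a vertex of $D$.

**Lemma 1.** *Let $X$ be a set of inputs of a CDAG and $Z$ a set of $|X|$ vertices. Suppose that, for some fixed values of the other inputs, the values on $Z$ determine those on $X$. Then there are $|X|$ vertex-disjoint paths from $X$ to $Z$.*

*Proof.* The values on any set meeting all paths from $X$ to $Z$ determine the values on $Z$. Such a set takes at least $s^{|X|}$ joint values, so it has at least $|X|$ vertices. Apply Menger's theorem. ∎

**I/O model and machine models:** The sequential machine has a cache of $M$ words and an unbounded slow memory. The slow memory initially holds the inputs and must receive the outputs. An operation needs its operands in the cache, and constants can be created there at no cost. An I/O operation moves one word between the two memories. We write $IO(G,M)$ for the minimum number of I/O operations over all schedules of $G$, including those with recomputation. Throughout, $M$ is at least a sufficiently large absolute constant.

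We cut a schedule into *segments* of $M$ I/O operations each, the last possibly shorter. Let $D_\sigma$ consist of the vertices that are in the cache when segment $\sigma$ begins or are read during it. Then $|D_\sigma|\le 2M$. By induction on time, $D_\sigma$ dominates every vertex that is in the cache at some moment of the segment.

The parallel machine has $P$ processors, each with a local memory of $M$ words. The inputs initially reside in these memories. The *bandwidth cost* is the largest number of words sent and received by one processor. The computation of each processor is cut into segments in the same way, with the same domination property.

## 3 Hybrid Schönhage–Strassen algorithms

**Schönhage–Strassen steps:** A step for a sub-problem of size $n$ chooses $K=2^k$ and $m$ such that
$$K\mid n,\qquad K\mid m,\qquad 2n/K+k+1\le m\le\min\{3n/K,\;K^2\}.\tag{1}$$
These conditions imply
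$$2n\le Km\le 3n,\qquad (2n)^{1/3}\le K\le m,\qquad \sqrt{2n}\le m\le 3n^{2/3},\tag{2}$$
so $k=\Theta(\log n)$. Put $\ell=n/K$ and $\theta=s^{m/K}$. Then $\theta^K=-1$ in $\mathbb Z/(s^m+1)$. The step has five phases (see [6, §2.3]).

1. **Splitting:** Write $A=\sum_{r<K}a_rs^{r\ell}$ with $\ell$-digit pieces $a_r$, and pad each piece with constant zeros to $m$ digits. Do the same for $B$.
2. **Evaluation:** Compute $\sum_r a_r\theta^{(2j+1)r}$ modulo $s^m+1$ for $0\le j<K$. Do the same for $B$.
3. **Recursive multiplications:** Multiply corresponding values modulo $s^m+1$. This creates $K$ sub-problems of size $m$. The exceptional operand $s^m\equiv-1$ is marked by a flag and handled by a correction afterwards.
4. **Interpolation:** Invert the transform to obtain the negacyclic convolution of the pieces.
5. **Recomposition:** Add the shifted coefficients and reduce modulo $s^n+1$.

The evaluation is a radix-2 transform. For $0\le t\le k$, $0\le j<2^t$ and $0\le r<K/2^t$, it computes the residue
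$$X^t_{j,r}=\sum_{u<2^t}\theta^{(2j+1)uK/2^t}\,a_{r+uK/2^t}.$$
With $h=K/2^{t+1}$ and $j'=j\bmod 2^t$, these residues satisfy
$$X^{t+1}_{j,r}=X^t_{j',r}+\theta^{(2j+1)h}\,X^t_{j',r+h}.\tag{3}$$

**Rows and adders:** The residue $X^t_{j,r}$ is stored in *row $(j,r)$ of level $t$*. A row consists of $m$ digit vertices and possibly some auxiliary vertices, such as a flag or pending carries. It is *canonical* if it holds the representative in $[0,s^m]$, with a flag for $s^m$. The rows of levels $0$ and $k$ are canonical.

A row of an intermediate level may store $s^oX^t_{j,r}$ for a fixed *offset* $o$ of its own. This accommodates the different placements of twiddle factors. The digit of weight $s^i$ in the stored value is said to have *position* $i-o\bmod m$.

Each instance of (3) is computed by its own sub-CDAG, called an *adder*. Its inputs are the two operand rows, and it must be correct for all values of their digits. Whatever the offsets, position $p$ of the result is aligned with position $p$ of the first operand and with position $p-(2j+1)m/2^{t+1}\bmod m$ of the second. These three digits form *column $p$*.

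**Definition 2.** An adder *has $\rho$ runs* if it satisfies two conditions.

- **(L)** For every set $X$ of columns and every choice of one operand digit in each, there are $|X|$ vertex-disjoint paths from the chosen digits to the result digits of $X$.
- **(C)** The columns can be partitioned into at most $\rho$ cyclic intervals, called *runs*, with the following property. If $q$ equals or precedes $p$ in a run, then both operand digits of column $q$ have a path to the result digit of column $p$.

Condition (L) holds whenever each column has its own gates leading from the operand digits to the result digit. Condition (C) says that carries travel along each run. A ripple-carry adder that leaves its final carry in an auxiliary word has one run. For $\rho\ge m$, condition (C) follows from (L), which covers carry-save adders. For canonical results no structural assumption is needed.

**Lemma 2.** *Every adder whose result is canonical has one run.*

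The proof is in Appendix A.

**The classes:** An algorithm in $\mathfrak S(\rho)$ applies a Schönhage–Strassen step to the whole problem. For each generated sub-problem it then chooses freely between two options. It may apply another step, with any parameters satisfying (1). Or it may declare a *base sub-problem* $Q$, whose operands are multiplied by an arbitrary CDAG $G_Q$ before the product is reduced. All adders in the evaluation phases must have $\rho$ runs. The interpolation and recomposition phases are unrestricted. We call the algorithm *canonical* if all its rows are canonical.

The uniform sub-class $\mathfrak{US}(\rho,n_0)$ applies a step exactly to the sub-problems of size above $n_0$. Its parameters depend only on the size and are *balanced*:
$$Km=2n\,(1+O(1/\log n)),\qquad m\le\sqrt n\,(\log n)^{O(1)}.$$
For example, let $K$ be the largest power of two not exceeding $\sqrt n/\log n$, and let $m$ be the least multiple of $K$ allowed by (1). This choice is admissible at every depth if the first $K$ divides $n$ and $n_0$ exceeds a suitable constant.

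## 4 The CDAG of algorithms in $\mathfrak S(\rho)$

**Construction:** Let $G$ be the CDAG of an algorithm in $\mathfrak S(\rho)$. We extract a graph that does not depend on the design of the adders.

The *skeleton* of a transform has the $Km$ digits of each level as its vertices. In every column of every adder, it has an edge from each operand digit to the result digit. The level-0 digits with position below $\ell$ are *live*, and the others are padding.

The skeleton of the algorithm is the union of the skeletons of the transforms of the first operand, over all steps. The live digits of a sub-problem are level-$k$ digits of its parent, and those of the root are inputs of $G$. Everything below applies equally to the second operand.

**Properties of $G$:** Within one transform, every vertex above level $0$ has two incoming edges, and every vertex below level $k$ has two outgoing edges. The rows are connected as in a butterfly network. Consequently, the $2^w$ backward paths of length $w$ from a vertex end in distinct rows.

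Write $x+q$ for the vertex $q$ positions after $x$, cyclically, in the same row. The map $x\mapsto x+q$ preserves the edges of the transform. Summing the shifts in (3), we see that a path from a row with second index $r'$ to a later row $(j,r)$ advances the position by
$$(2j+1)(r'-r)\,m/K\pmod m.\tag{4}$$

**Lemma 3.** *For a vertex of level $t\ge2$, at least a quarter of the backward paths to level $0$ end at live digits.*

*Proof.* By (4), the paths from position $p$ end at positions $p-(2j+1)um/2^t$ for $0\le u<2^t$. Since $2j+1$ is odd, these are $2^t$ equally spaced positions. Since $\ell\ge m/3$, at least $\lfloor 2^t/3\rfloor\ge 2^t/4$ of them are below $\ell$. ∎

The next lemma shows that a few consecutive levels already tie together distant digits of one row.

**Lemma 4.** *Let $g\ge2$, $t+g\le k$ and $\Delta=m/2^{g-1}$. Let $x$ be a uniformly random vertex of level $t$. There is a random walk from $x$ to $x+\Delta$ that consists of four directed paths between levels $t$ and $t+g$, traversed alternately forward and backward. Each of the four is uniformly distributed on a set containing half of all such paths.*

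*Proof.* Write the row of $x$ as $(j_0,\;r+uK/2^{t+g})$, with $r<K/2^{t+g}$ and $u<2^g$. Keep $j_0$ and $r$ fixed. Each row $u$ of this form is connected to each row $(j_0+2^tv,\;r)$ of level $t+g$, where $v<2^g$. By (4), the path from $u$ to $v$ advances the position by
$$\varphi(u,v)=(2j_0+1+2^{t+1}v)\,u\,m/2^{t+g}.$$

Choose $v$ uniformly among the values with the same parity as $u$. Obtain $u'$ and $v'$ by flipping the lowest bits of $u$ and $v$. Walk up to $v$, down to $u'$, up to $v'$, and down to $u$. The total displacement is
$$\varphi(u,v)-\varphi(u',v)+\varphi(u',v')-\varphi(u,v')=(u-u')(v-v')\,\frac{m}{2^{g-1}}=\Delta.$$
Given the rows, each of the four paths has a uniform starting position. The first and third are uniform among the paths whose two indices have equal parity. The other two are uniform among the remaining paths. ∎

Condition (L) transfers disjoint paths from the skeleton to $G$. The proof is in Appendix A.

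**Lemma 5.** *Suppose the vertices of $Z$ are the endpoints of $|Z|$ vertex-disjoint skeleton paths starting at inputs. Then every dominator set of $Z$ in $G$ has at least $|Z|$ vertices.*

## 5 Large sub-problems and their properties

**Definition 3.** A sub-problem is *large* if it has size at least $M$ and is computed by a Schönhage–Strassen step. A skeleton edge is *deep* if it belongs to a large sub-problem and its tail has level at least $2$. A set of deep edges is *thin* if no directed path within a single transform contains two of them.

Padding at least doubles the amount of data at each recursion level. The operands of different sub-problems are therefore dependent, and recomputation might exploit this. The following lemma rules this out with a constant that does not depend on the recursion depth. Its proof is in Appendix A.

**Lemma 6.** *Let $\gamma=5460$. Let $F$ be a set of deep edges, taken from any number of sub-problems, whose heads have a dominator set of size at most $2M$. Then $|F|\le2\gamma M\log M$. If $F$ is thin, then $|F|\le\gamma M$.*

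The second lemma expresses the conflict between shifts and carries. In its application, the color of a vertex is the segment in which it is first computed.

**Lemma 7.** *Color the vertices of $G$ with integers that are non-decreasing along directed paths. Consider a transform with parameters $K=2^k$ and $m$ in which no color occurs more than $S\ge1$ times on any level $t\ge3$. Put*
$$w=\min\bigl\{\lceil\log 2S\rceil,\;\lceil\log\rho\rceil+5+\lceil\log(1+S/m)\rceil\bigr\}.$$
*If $t\ge3$ and $t+w\le k$, then at least $Km/20$ skeleton edges between levels $t$ and $t+w$ join different colors.*

*Proof.* Let $2Km\eta$ be the number of such edges. Each layer has $2Km$ edges, and each edge of a uniformly random path is uniform in its layer. Hence a uniformly random directed path between two given levels in $[t,t+w]$ fails to be monochromatic with probability at most $\eta$. We must show that $\eta\ge1/40$.

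**Case (a): $w=\lceil\log2S\rceil$.** Take a random path from level $t$ to level $t+w$. Given its last vertex, its first vertex is uniform among $2^w\ge2S$ vertices. At most $S$ of them have the color of the last vertex. Thus $\eta\ge1/2$.

**Case (b): $w$ equals the second expression.** Put $g=\lceil\log\rho\rceil+4$ and $\Delta=m/2^{g-1}$. Then
$$\rho\Delta/m\le1/8,\qquad 2^{w-1}\ge2S/\Delta.$$
Call a vertex *heavy* if its color occurs at least $\Delta$ times in its own row. We first show that, if $\eta$ is small, most vertices of level $t+1$ are heavy.

Take a uniformly random path $x_0,x_1,x_2$ through levels $t,t+1,t+2$, and consider three events.

1. The vertices $x_0$ and $x_0+\Delta$ have the same color. Each of the four paths of Lemma 4 fails to be monochromatic with probability at most $2\eta$. So this event fails with probability at most $8\eta$.
2. The path $x_0+\Delta,\;x_1+\Delta,\;x_2+\Delta$ is monochromatic. This fails with probability at most $\eta$.
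3. For $i=1,2$, the vertices $x_i,x_i+1,\dots,x_i+\Delta$ occur in this order within one run of the adder producing their row. This fails with probability at most $2\rho\Delta/m\le1/4$.

Suppose all three events occur, and let $0\le q\le\Delta$. By (C), the graph $G$ has a path from $x_0$ to $x_1+q$, and a path from $x_1+q$ to $x_2+\Delta$. The vertices $x_0$ and $x_2+\Delta$ have the same color, and colors are non-decreasing along paths. Therefore every $x_1+q$ has that color, and $x_1$ is heavy. Thus a uniform vertex of level $t+1$ is heavy with probability at least $3/4-9\eta$.

Now take a uniformly random path from level $t+1$ to level $t+w$. With probability at least $3/4-10\eta$, it is monochromatic and starts at a heavy vertex. On the other hand, fix its last vertex. The heavy vertices of that color occupy at most $S/\Delta$ rows of level $t+1$, while the starting row is uniform among $2^{w-1}\ge2S/\Delta$ rows. Hence $3/4-10\eta\le1/2$, that is, $\eta\ge1/40$. ∎

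## 6 I/O lower bounds

Let $\mathcal L$ be the set of large sub-problems, and $\mathcal B$ the set of base sub-problems whose parent is large. Write $n_Q$ for the size of $Q$, and $K_Q=2^{k_Q}$ and $m_Q$ for its parameters. Define
$$\Phi(\rho,M)=\sum_{Q\in\mathcal L}\frac{n_Q\log n_Q}{\log\mu_Q},\qquad \mu_Q=\min\{M,\;1+\rho+M/m_Q\}.$$

**Theorem 8.** *Let $G$ be the CDAG of an algorithm in $\mathfrak S(\rho)$ for $n$-digit operands, and let $M\le n$. Then, with an absolute implied constant,*
$$IO(G,M)=\Omega\Bigl(\Phi(\rho,M)+\sum_{Q\in\mathcal B}IO(G_Q,3\gamma M)\Bigr).$$

*Proof.* Consider a schedule with $q$ I/O operations and $\nu$ segments. The inputs must be read, so $q\ge n\ge M$ and $\nu M\le2q$. Color each vertex with the first segment during which it is in the cache. Colors are non-decreasing along the paths of $G$, and hence, by (L), along skeleton edges. The vertices of color $\sigma$ are dominated by $D_\sigma$.

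*Large sub-problems.* Choose one level $t\ge3$ in each large sub-problem. The edges entering the vertices of color $\sigma$ on the chosen levels form a thin set. By Lemma 6, there are at most $\gamma M$ such vertices in total. Thus Lemma 7 applies with $S=\gamma M$. Summing over the colors also gives
$$\sum_{Q\in\mathcal L}K_Qm_Q\le\gamma M\nu\le2\gamma q.\tag{5}$$

Next consider the deep edges whose head has color $\sigma$ and whose tail has a smaller color. A directed path enters color $\sigma$ at most once, so this set is thin and has at most $\gamma M$ edges. Altogether, at most $2\gamma q$ deep edges join different colors.

Let $w_Q=O(\log\mu_Q)$ be the value of $w$ in Lemma 7 for $Q$. Applying that lemma to consecutive windows of $w_Q$ layers yields
$$\sum_{Q\in\mathcal L}\Bigl\lfloor\frac{k_Q-3}{w_Q}\Bigr\rfloor\frac{K_Qm_Q}{20}\le2\gamma q.\tag{6}$$
Combining (5) and (6) with (2), we obtain $\Phi(\rho,M)=O(q)$.

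*Base sub-problems.* Let $I_\sigma$ be the set of inputs of the graphs $G_Q$, $Q\in\mathcal B$, that are in the cache at some moment of segment $\sigma$. They lie on last levels of large transforms and are dominated by $D_\sigma$. Applying Lemma 6 to each operand gives $|I_\sigma|\le2\gamma M$.

We derive a schedule for each $G_Q$. At the start of segment $\sigma$, read the inputs of $G_Q$ that belong to $I_\sigma$, and keep them until the segment ends. Copy all moves of the original schedule on the other vertices of $G_Q$. Write each output when it is first computed.

Each derived schedule uses a cache of at most $(1+2\gamma)M\le3\gamma M$ words. Together they perform at most
$$q+2\gamma M\nu+\sum_{Q\in\mathcal B}2n_Q$$
I/O operations. By (5), this is $O(q)$. ∎

For uniform algorithms the sum has a closed form.

**Theorem 9.** *Consider an algorithm in $\mathfrak{US}(\rho,n_0)$ with $n_0<n$ and $M\le n$, whose first step uses $m$-digit residues. Then*
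$$\Phi(\rho,M)=\Theta\left(\frac{n\log n}{\log\min\{M,\;1+\rho+M/m\}}\left(1+\log\frac{\log n}{\log\max\{M,n_0\}}\right)\right).$$
*If its base sub-problems have size $n_*$, their number is $\Theta\bigl(n\log n/(n_*\log n_*)\bigr)$.*

*Proof.* Let $z_i$ be the size of a sub-problem at depth $i$, and $N_i$ the total size at that depth. By balance and (2),
$$\frac{N_{i+1}}{N_i}=2(1+\epsilon_i),\qquad \frac{\log z_{i+1}}{\log z_i}=\frac{1+\epsilon_i'}{2},$$
where $\epsilon_i$ and $\epsilon_i'$ are non-negative and $O(\log\log z_i/\log z_i)$. The values $\log z_i$ decrease geometrically until they reach a constant, so these errors have bounded sum. Hence
$$N_i=\Theta(2^in),\qquad \log z_i=\Theta(2^{-i}\log n).$$

In particular $N_i\log z_i=\Theta(n\log n)$ at every depth, which gives the number of base sub-problems. The number of depths containing large sub-problems is, up to a constant factor, the last parenthesis in the statement.

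If $m<M$, only the root is large and the formula follows. Otherwise $M/m_Q\le1$ at the root and at every large depth except possibly the last. Each of these depths contributes $\Theta(n\log n/\log\min\{M,1+\rho\})$, and the last contributes no more than that. ∎

For constant $n_0$ and $M\le\sqrt n$, Theorems 8 and 9 give the lower bounds in the table of Section 1. For $m\le M\le n$, the bound for canonical algorithms becomes $\Omega(n\log n/\log(2+M/m))$. In this range the effective capacity of the cache is the number of whole residues it can hold.

Suppose instead that $n_*\ge M$ and the base algorithm is standard or Toom-$\kappa$, with $\kappa$ constant. By the bounds of [4, 7] quoted in Section 1, the second term of Theorem 8 is then
$$\Omega\left(\frac{n\log n}{n_*\log n_*}\Bigl(\frac{n_*}{M}\Bigr)^{\omega}M\right).$$

### 6.1 Memory-dependent lower bounds in the parallel model

Put $\Psi(M)=\sum_{Q\in\mathcal L}n_Q\log_M n_Q$. This is the value of $\Phi(\rho,M)$ for $\rho\ge M$.

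**Theorem 10.** *There is an absolute constant $c>0$ with the following property. For every $\rho$, every execution of an algorithm in $\mathfrak S(\rho)$ on $P$ processors with local memories of size $M\le n$ has bandwidth cost at least $c\,\Psi(M)/P-M$.*

*Proof.* Let $W$ be the bandwidth cost. The processors have at most $P(W/M+1)$ segments in total. By Lemma 6, each segment computes the heads of at most $2\gamma M\log M$ deep edges. The number of deep edges is
$$\sum_{Q\in\mathcal L}2K_Qm_Q(k_Q-2)=\Omega(\Psi(M)\log M),$$
and the head of each must be computed. ∎

### 6.2 On the tightness of the bounds

**Theorem 11.** *Fix $\rho\ge1$, $M\le n$, and a recursion tree with parameters satisfying (1). Suppose that each base CDAG $G_Q$ can be evaluated in $O(n_Q)$ space. Then some algorithm in $\mathfrak S(\rho)$ with this tree has a schedule with*
$$O\Bigl(\Phi(\rho,M)+\sum_{Q\in\mathcal B}IO(G_Q,M)\Bigr)$$
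*I/O operations. Nothing is recomputed outside the base sub-problems. A step of size $n_Q$ performs $O(n_Q\log n_Q)$ digit operations besides its recursive calls. For $\rho=1$ the algorithm is canonical.*

*Proof.* A *sweep* scans a constant number of digit strings while keeping $O(1)$ digits of state. A constant number of sweeps suffices to add two canonical residues, or to multiply one by a power of two. Flag corrections and recomposition take sweeps of total length $O(n_Q)$.

Interpolation reduces to evaluation. If $Z_j$ are the recursive products, the coefficient of index $r$ is
$$K^{-1}\theta^{-r}\sum_{j<K}\theta^{(2r'+1)j}\,(\theta^{-j}Z_j),\qquad r'=-r\bmod K,$$
and $K^{-1}$ is a power of two in the ring. It therefore suffices to compute one transform with $O(Km(1+k/\log\mu_Q))$ I/O operations.

We divide the levels into *passes*. A pass from level $t$ to level $t+g$ splits into independent *groups* of $2^g$ rows per level. A group is specified by $j_0=j\bmod2^t$ and by $r\bmod K/2^{t+g}$. We give two methods, each costing $O(Km)$ I/O operations per pass. The last pass may be shorter than the others.

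**Method (a): whole residues.** Use canonical adders. Take $g$ as large as possible such that a group and its working space fit in the cache. If no group fits, take $g=1$ and execute each adder by sweeps. The number of passes is $O(1+k/\log(2+M/m))$.

**Method (b): postponed carries.** Let $\rho\ge2$, and put
$$g=\lfloor\min\{\log\rho,\;(\log M)/3,\;k/2\}\rfloor,\qquad R=2^g,\qquad b=m/R.$$
Then $b\ge R\ge g+1$.

We first align the shifts. In the first pass, all multipliers in (3) are already powers of $s^b$. In a pass starting at level $t>0$, store $Y^{t+i}_{j,r}=\theta^{(2j_0+1)r}X^{t+i}_{j,r}$. For $j=j_0+2^tv$ and $0\le i<g$, equation (3) becomes
$$Y^{t+i+1}_{j,r}=Y^{t+i}_{j',r}+s^{vm/2^i}\,Y^{t+i}_{j',r+h}.\tag{7}$$
Again every multiplier is a power of $s^b$.

Inside a pass, a row consists of $R$ runs of $b$ digits, with values $d_0,\dots,d_{R-1}$, and of $R$ signed counters $c_0,\dots,c_{R-1}$. It represents
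$$\sum_{i<R}(d_i+c_i)\,s^{ib}.$$
A canonical row has this form, with its flag represented by $c_0=-1$. Multiplication by a power of $s^b$ permutes the terms and changes some signs.

An adder adds or subtracts aligned runs by a ripple-carry chain with initial carry zero, and it adds or subtracts aligned counters. The outgoing carry of run $i$ is added to counter $i+1$. That of the last run is subtracted from counter $0$. Digits therefore do not depend on counters during the pass. The counters stay below $2^{g+1}$ in absolute value. Such an adder has $R\le\rho$ runs.

The last adder of the pass then absorbs the counters, changes to the offset of the next pass, and returns a canonical row. Since $2^{g+1}\le s^b$, the positive and the negative counters form two $m$-digit integers, so this takes $O(1)$ sweeps. By Lemma 2, this last adder has one run.

A group is scheduled as follows.

1. For $q=0,\dots,b-1$, read digit $q$ of each run of each row. Pass these $R^2$ digits through all $g$ levels and write the results. Keep the current carries of all $gR^2$ chains in the cache.
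2. Compute the counters level by level from the final carries, and write those of the last level.
3. Make each row canonical by sweeps.

The cache holds $O(gR^2)=O(M^{2/3}\log M)$ words, which is at most $M$. The group costs $O(Rm)$ I/O operations, and each adder performs $O(m)$ digit operations. The number of passes is $O(1+k/\log\min\{M,\rho\})$.

The better of the two methods uses $O(1+k/\log\mu_Q)$ passes. Traverse the recursion tree depth first, exchanging operands and results through the slow memory. The large sub-problems cost $O(\Phi(\rho,M))$ in total, and each $Q\in\mathcal B$ costs $IO(G_Q,M)+O(n_Q)$.

Any other child $Q$ of a large sub-problem is a step of size below $M$. By (2), $m_Q\le3M^{2/3}$. Method (a) therefore computes its transforms in $O(1)$ passes, and its own children are evaluated entirely in the cache. It costs $O(n_Q)$, which we charge to its parent. ∎

In the parallel model, a processor can keep its digits while it waits for a carry. The order imposed by the carries then forces no additional data movement beyond a constant factor.

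**Theorem 12.** *There is an absolute constant $C$ with the following property. Let $M\le n$ and $PM\ge Cn$. Fix a recursion tree satisfying (1) whose base sub-problems have size at most $\sqrt M$ and use the schoolbook algorithm. Then some canonical algorithm with this tree has bandwidth cost $O(\Psi(M)/P+M)$, for a suitable distribution of the inputs and outputs.*

The proof is in Appendix B. The theorem concerns bandwidth only, and makes no claim about latency or parallel running time.

For example, take balanced parameters, constant $n_0$, $M\le\sqrt n$ and $P=\lceil Cn/M\rceil$. All processors together then move $O(n\log_Mn\cdot\log\log_Mn)$ words. By Theorem 8, a single processor with a cache of size $M$ needs $\Omega(n\log n\cdot\log\log_Mn)$ I/O operations for the same CDAG.## 7 Conclusion

The I/O complexity of Schönhage–Strassen multiplication is not determined by its butterfly structure alone. Once a residue no longer fits in the cache, one pass over the data can advance the transform by only $\Theta(\log\min\{M,1+\rho\})$ levels on average. With canonical residues this is a constant, whichever adder circuits are used and however much is recomputed. Redundant representations restore the full benefit of the cache without increasing the order of the operation count.

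Three questions remain. The first is to find tight bounds with block transfers, for which our lower bounds hold after division by the block size. The second is whether the trade-off in $\rho$ extends from positional adders to arbitrary encodings with few redundant digits. The third is how much latency canonical residues require in bandwidth-optimal parallel executions.

## A Proofs of properties of adders and skeletons

**Proof of Lemma 2.** Set the auxiliary vertices of the operands to zero. In this proof, number the columns by the weights of the stored result digits. Since $s^m\equiv-1$, the result $z\in[0,s^m]$ satisfies
$$z\equiv\sum_{p<m}(\pm x_p\pm y_p)\,s^p\pmod{s^m+1}.$$
Here $x_p,y_p$ are the operand digits of column $p$, and the signs are fixed.

Choose one operand digit in each column of a set $X$. In every other column, fix one operand digit to zero. One digit per column remains at our disposal. Using $-d=(s-1-d)-(s-1)$, we obtain
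$$z\equiv c+f+\sum_{p\in X}b_ps^p.$$
In this expression $c$ is a constant, and $b_p$ is the chosen digit or its complement. As the remaining digits vary, $f$ ranges over all of $[0,s^m)$. Thus $c+f$ can be made congruent to any residue, with a single exception.

For (L), make $c+f$ congruent to some $\iota\in\{0,1\}$. Then $z=\iota+\sum_{p\in X}b_ps^p$ as an integer. Digit $p$ of $z$ equals $b_p$ plus a carry, modulo $s$. The carry is determined by $\iota$ and the values $b_q$ with $q<p$. Hence the result digits of $X$ determine the chosen digits, and Lemma 1 applies.

For (C), let $q\le p$. Take $X=\{q\}$ and choose either operand digit of that column. Make $c+f$ congruent to one of the two distinct residues $s^p-s^q$ and $s^{p+1}-s^q$. In both cases, changing $b_q$ from $0$ to $1$ changes digit $p$ of $z$. There is therefore a path from the chosen digit to that result digit. ∎

**Proof of Lemma 5.** Consider one adder. The given paths use at most one incoming edge in each of its columns. They therefore specify a set $X$ of columns and one operand digit in each. Replace these edges by the disjoint paths provided by (L), and do the same for every adder.

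The replacement paths may pair their endpoints differently, but they have the same sets of starting and ending vertices. Different adders have disjoint non-input vertices. A result digit outside $X$ lies on none of the given paths, so no replacement path starts there.

The union of all replacement paths is thus an acyclic graph with in-degrees and out-degrees at most one. Its sources are inputs of $G$, and its sinks are the vertices of $Z$. It consists of $|Z|$ disjoint paths, and a dominator set must meet each of them. ∎

**Proof of Lemma 6.** Start at a vertex of a transform and follow uniformly random outgoing edges up to level $k$. Let $\lambda\ge1$ be an upper bound, over all starting vertices, on the expected number of edges of $F$ traversed.

*Claim.* If $|F|\le M^{4/3}$, then every dominator set of the heads of $F$ has at least $|F|/(2730\lambda)$ vertices.

For each $e\in F$ we build a random backward skeleton path from its head to an input. First traverse $e$. Then choose uniformly among the backward paths from the tail of $e$ to a live digit of the same transform. Unless this is the root transform, that digit is a level-$k$ vertex of the parent, and we continue from it in the same way. The *load* of a vertex is the expected number of these paths containing it.

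For a step $Q$, let $\beta_Q$ be the largest load placed on a live digit of $Q$ by paths starting in $Q$ or in its descendants. Let $\alpha_Q$ be the maximum of $\beta$ over the large children of $Q$, or $0$ if there are none. Paths from proper descendants place load at most $\alpha_Q$ on each level-$k$ vertex of $Q$.

By Lemma 3, requiring a walk to end at a live digit multiplies its probabilities by at most $4$. Moreover, an unconditioned backward walk from $y$ visits $x$ with the same probability as a forward walk from $x$ visits $y$. The load on a vertex $x$ of $Q$ therefore has three contributions.

- Its role as the head of edges of $F$ in $Q$ contributes at most $2$.
- Walks from the tails of edges of $F$ in $Q$ contribute at most $4\cdot2\lambda$. The factor $2$ arises because a forward walk that reaches the tail of an edge traverses that edge with probability $1/2$.
- Walks arriving from descendants contribute at most $4\alpha_Q$, because a forward walk from $x$ visits exactly one vertex of level $k$.

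For live digits there is a second bound on the last contribution. A walk entering at level $k$ ends at any given live digit with probability at most $4/K_Q$. Hence
$$\beta_Q\le8\lambda+4\min\{\alpha_Q,\;|F|/K_Q\}.\tag{8}$$

Define the *height* of a large sub-problem as its greatest distance to a large descendant, or $0$ if it has none. By (8), the value $\beta_Q$ is at most $8\lambda$, $40\lambda$, $168\lambda$ and $680\lambda$ at heights $0$, $1$, $2$ and $3$, respectively.

By (1) and (2), $n_Q\ge m_Q^{3/2}/3\ge m_Q^{1.4}$ whenever $m_Q\ge M$. At height $4$ or more we therefore have $m_Q\ge M^{1.4^3}$, and so
$$K_Q\ge\sqrt{m_Q}\ge M^{4/3}\ge|F|.$$
Inequality (8) then gives $\beta_Q\le12\lambda$. Thus $\alpha_Q\le680\lambda$ at every height, and every vertex has load at most
$$2+8\lambda+4\cdot680\lambda\le2730\lambda.$$

A set that meets all skeleton paths from the inputs to the heads of $F$ has total load at least $|F|$. It therefore has at least $|F|/(2730\lambda)$ vertices. Menger's theorem gives that many vertex-disjoint skeleton paths, and Lemma 5 proves the claim.

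Suppose $F$ is thin. Then we may take $\lambda=1$. If $|F|>\gamma M$, the claim applied to a subset of size $\gamma M+1\le M^{4/3}$ contradicts the existence of a dominator set of size at most $2M$.

For arbitrary $F$, the $i$-th edge of a forward walk is uniform among $2^i$ edges. The expected number of edges of $F$ traversed is thus at most
$$\sum_{i\ge1}\min\{1,\;|F|/2^i\}\le\log|F|+2.$$
If $|F|>2\gamma M\log M$, take a subset of size $\lfloor2\gamma M\log M\rfloor+1\le M^{4/3}$. The claim applies to it with $\lambda=2\log M$ and gives the same contradiction. ∎

## B Proof of Theorem 12

We distribute the large sub-problems and their children. By (2), all of these have size greater than $\sqrt M$, so they are Schönhage–Strassen steps with $K\ge M^{1/6}$. Put $g=\lfloor(\log M)/12\rfloor$ and $R=2^g$. For such a step, put $b=m/R$, so that $b\ge R\ge g$.

Use passes of $g$ levels with the offsets of (7), but make every adder canonical. An adder consists of $O(1)$ ripple-carry sweeps. Any selection bit is relayed along a sweep like a carry. The final change of offset in a pass is scheduled as a separate set of sweeps. Interpolation is reduced to evaluation as in Theorem 11.

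We partition the computation into *tiles*. Each tile has a *weight*, and its memory requirement and traffic are at most a constant times that weight. There are three kinds.

1. **Passes.** Cut $[0,b)$ into intervals $J$ of length between $g$ and $2g$. For each group and each $J$, one tile contains all the columns of the group whose stored digit index modulo $b$ lies in $J$. Its weight is the number of its digits on one level. All shifts within the pass are multiples of $b$. So, apart from its first and last levels, the tile exchanges only carries and flags. These amount to $O(1)$ words per level for each block of $|J|$ digits. Since there are at most $g\le|J|$ levels, this traffic is at most proportional to the weight, which is $O(gR^2)$.
2. **Other sweeps.** Cut each sweep into pieces of at most $\sqrt M$ consecutive columns. The weight of a piece is its length.
3. **Undistributed sub-problems.** Each maximal one forms a single tile, whose weight is its size. By (2), this is at most $3M^{2/3}$.

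Each result digit of a tile is needed by $O(1)$ other tiles. A distributed step $Q$ creates tiles of total weight $O(n_Q(1+k_Q/g))$. The total weight of all tiles is therefore $T=O(\Psi(M))$.

Traverse the recursion tree depth first. Within a pass, allocate all its tiles and evaluate them together, level by level. Release values after their last use. Sizes decrease geometrically along the recursion stack, so $O(n)$ words are allocated at any time. For sufficiently large $C$, this is at most $PM/4$.

Consequently, at least $P/2$ processors always have at least half of their memory free, which suffices for any tile. Assign each new tile to the processor, among these, that has received the least total weight so far. That processor has received weight at most $2T/P$. Hence no processor receives total weight above $2T/P+M$, and the bandwidth cost is $O(\Psi(M)/P+M)$. ∎
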